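\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Ht}{\mathcal H_t}
\newcommand{\Hs}{\mathcal H_t^{\circ}}
\newcommand{\Lt}{\mathcal L_t}
\newcommand{\Par}{\mathsf C}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[The Cost of Identification-Robust Inference in IVQR]{The Computational Cost of Identification-Robust Inference in Instrumental Variable Quantile Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the instrumental variable quantile regression (IVQR) model, point estimates can often be computed from a few convex problems, while identification-robust confidence sets are computed by global search. This paper shows that the gap is inherent. We study designs with $d$ endogenous regressors, first-stage strength $\rho$, and a sample size polynomial in $d$. If noisy sparse parities are hard to detect, $d\to\infty$, and $\rho\to0$ at any rate, then no polynomial-time robust test of a single coefficient has asymptotic power above its level. This happens at designs where estimation is easy and an Anderson--Rubin-type test is consistent. The result holds for every monotone residual function that is not a polynomial. For IVQR with binary treatments, it also covers tests that assume linearity at all quantile levels. In one binary design, and under a quantitative form of the hardness assumption, the required exponent of $d$ is of order $1/\rho$ up to a logarithm. For fixed $d$ and a continuous design, we show without any hardness assumption that grid search is nearly optimal among procedures that use only approximate moments and best responses.
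\end{abstract}

\maketitle

\section{Introduction}

The instrumental variable quantile regression (IVQR) model of Chernozhukov and Hansen (2005, 2006) is a standard framework for the distributional effects of endogenous treatments. Its users face two difficulties. The estimation problem is non-smooth and non-convex, and one rarely knows whether the moment equations have a unique solution. Kaido and W\"uthrich (2021), henceforth KW, address the first difficulty. They write the estimator as the Nash equilibrium of a game in which each player runs a convex quantile regression. The usual response to the second difficulty is an identification-robust confidence set, which requires a search over the coefficients on all endogenous regressors. KW close by asking how robust inference could be conducted in their decentralized model. The natural hope is for robust inference that costs about as much as estimation.

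This paper shows that the hope fails in general. We test the value of one coefficient in a model with $d$ endogenous regressors. The test must keep its level whenever the null value is compatible with the conditional moment restriction. We evaluate its power at a well-behaved reference design. The leading example has $d$ binary treatments with constant effects, a randomized encouragement for each, a share $\rho$ of compliers, and normal errors. There, the local contraction condition of KW holds and Wald ratios are consistent. An Anderson--Rubin-type test is also consistent once the sample size $N$ exceeds a multiple of $d^4/\rho^2$.

Our main result (Theorem \ref{thm:main}) relies on a standard conjecture in learning theory, the hardness of sparse parities with noise. Let $d\to\infty$, with $N$ polynomial in $d$. If $\rho\to0$, however slowly, then \emph{every} polynomial-time robust test has asymptotic power at most equal to its level. Every polynomial-time robust confidence interval therefore becomes arbitrarily long with high probability. One may take, for instance, $N=d^{10}$ and $\rho=1/\log d$, so that $N\rho^2$ is almost as large as $N$. Instruments that are strong by the usual standards are thus useless to a fast robust procedure.

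The key observation is that a robust test can reject only after ruling out every solution of the moment equations under the null. We perturb the reference design so that the equations acquire a second exact solution. The perturbation involves a hidden group of regressors, and no fast algorithm can detect it. A valid test must accept the null under the perturbed law, so it must also accept under the reference design. Hence the loss of power occurs on benign data.

The obstacle is not the discontinuity of the quantile moments. It arises for every monotone residual function that is not a polynomial, including those of smoothed IVQR, expectile IV, and exponential IV models. In the binary design it disappears for polynomials. In that design it also survives the full IVQR structure, with rank invariance and linearity at every quantile level (Theorem \ref{thm:linear}).

Two further results quantify the cost. In a binary design with fixed $\rho$, it lies between $d^{c/\rho}$ and $d^{C\log(1/\rho)/\rho}$, where the lower bound uses a quantitative form of the conjecture (Theorem \ref{thm:rate}). For fixed $d$ and a continuous design, we consider procedures that see the data only through approximate moments and best responses. Without any conjecture, we show that they need as many evaluations as a grid search, up to a factor whose order does not depend on $d$ (Theorem \ref{thm:grid}).

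\subsection{Literature}

Identification-robust inference goes back to Anderson and Rubin (1949). Stock and Wright (2000) and Andrews and Mikusheva (2016) treat nonlinear moment conditions. Chernozhukov and Hansen (2008), Jun (2008), and Chernozhukov, Hansen, and Jansson (2009) treat IVQR. Test inversion can be done algebraically in linear IV models (Dufour and Taamouti, 2005) and with polynomial moments (Schlemper and Moreira, 2026). Our results indicate why such methods do not extend further.

Gleser and Hwang (1987) and Dufour (1997) show that valid confidence sets must often be unbounded near a point of non-identification. Our argument follows their logic, with statistical closeness replaced by computational indistinguishability. It therefore applies to designs that are statistically far from non-identification.

The closest computational result for IVQR that we know of is due to Zhu (2018), who proves that minimizing the GMM criterion is NP-hard on worst-case data. That result concerns one optimization problem. It leaves open whether another valid procedure could be fast and informative on typical data, and Zhu shows that fast estimation is possible under strong identification, given a suitable starting value. Our lower bounds cover all valid tests and hold at the typical data themselves.

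Several ideas come from computer science. Average-case reductions for statistical testing were developed by Berthet and Rigollet (2013). Wang, Berthet, and Plan (2016) and Bandeira, Kunisky, and Wein (2020) prove that certification is hard by planting an undetectable violation. Kalai et al.\ (2008) and Klivans and Kothari (2014) use the correlation between halfspaces and parities to show that agnostic learning is hard. Goel, Gollakota, and Klivans (2020) give query lower bounds for learning non-polynomial activations. In our problem a correlation is not enough. The planted law has to satisfy a conditional moment restriction exactly, and in Theorem \ref{thm:linear} it has to do so at all quantile levels at once.

Our upper bound uses the moment-matching approach to testable learning (Rubinfeld and Vasilyan, 2023; Gollakota, Klivans, and Kothari, 2023). That approach uses moments of degree about $1/\rho^2$ to determine halfspace probabilities to accuracy $\rho$. Nonlinear instruments let us reduce the degree to about $1/\rho$. Section \ref{sec:fixed} uses the statistical query model of Kearns (1998) and the orthogonality argument of Blum et al.\ (1994).

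\subsection{Organization of the Paper}

Section \ref{sec:setup} defines the testing problem and the cost of a test. Section \ref{sec:main} contains the impossibility results. Section \ref{sec:rate} relates cost to instrument strength, and Section \ref{sec:fixed} studies decentralized procedures in fixed dimension. Section \ref{sec:conclusion} discusses what remains open. The appendix gives the proofs.

\section{Setup and Model}\label{sec:setup}

We observe $N$ independent copies of $(Y,D,Z)$. The outcome $Y$ is scalar, $D\in\R^d$ is a vector of endogenous regressors, and $Z\in\R^d$ is a vector of instruments. The only exogenous covariate is a constant. Write $\theta=(\theta_0,\theta_D')'$ with $\theta_D=(\theta_1,\dots,\theta_d)'$. The model is
\begin{equation}\label{eq:model}
E_P[\psi(Y-\theta_0-D'\theta_D)\mid Z]=0,
\end{equation}
where the residual function $\psi:\R\to\R$ is known, nondecreasing, and nonconstant. IVQR at level $\tau\in(0,1)$ corresponds to $\psi(r)=\tau-1\{r\le0\}$. Linear IV corresponds to $\psi(r)=r$, and the exponential model to $\psi(r)=e^r-1$.

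\subsection{Reference Designs}

We evaluate power at a law $P_0$ of the following form.

\begin{assumption}\label{ass:design}
Under $P_0$:
\begin{enumerate}
\item $Y=\theta_0^*+D'\theta_D^*+\varepsilon$ with $\|\theta^*\|_\infty\le1$. The error has a positive and bounded density $f$. Moreover, $E[\psi(\varepsilon)]=0$ and $E|\psi(\varepsilon+r)|<\infty$ for all $r$.
\item $Z_1,\dots,Z_d$ are i.i.d.\ and independent of $\varepsilon$.
\item Given $(\varepsilon,Z)$, the regressors are independent, and $D_j$ has density
\[
q_j(x):=p_j(x,\varepsilon)+\rho\,\ell(x,Z_j,\varepsilon)
\]
with respect to a nondegenerate probability measure $\lambda$ on $[0,1]$. Here $p_2=\dots=p_d$, $1/2\le p_j\le3/2$, $|\ell|\le1$, $\int\ell(x,z,e)\lambda(dx)=0$, and $0<\rho\le1/4$.
\end{enumerate}
Only $d$, $\rho$, and $\theta^*$ may vary along a sequence of designs.
\end{assumption}

The dependence of $p_j$ on $\varepsilon$ makes the regressors endogenous, and $\rho$ measures the strength of the first stage. Two special cases recur. In both, $Z_j$ is uniform on $\{-1,1\}$, $\varepsilon$ is normal with unit variance and a mean such that $E[\psi(\varepsilon)]=0$, and
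\[
q_j(x)=1+(2x-1)\big(m_j(\varepsilon)+\rho Z_j\big).
\]
The selection functions satisfy $m_2=\dots=m_d$ and $|m_j|\le1/2$, and they have two bounded continuous derivatives. In the \emph{binary design}, $\lambda$ is uniform on $\{0,1\}$, so switching $Z_j$ from $-1$ to $1$ raises the probability of treatment $j$ by $\rho$. In the \emph{continuous design}, $\lambda$ is uniform on $[0,1]$.

\subsection{Robust Tests}

Fix $\alpha\in(0,1)$ and $t\ne0$. We test the hypothesis $\theta_1=\theta_1^*+t$. Let $\Ht$ be the set of laws $P$ under which $(D,Z)$ takes values in its $P_0$-support and \eqref{eq:model} holds for some $\theta$ with $\theta_1=\theta_1^*+t$. Let $\Hs\subset\Ht$ be the subset for which, in addition,
\[
1/2\le dP/dP_0\le3/2\qquad\text{and}\qquad\|\theta-\theta^*\|_1\le2|t|+2.
\]
Laws in $\Hs$ inherit the moment and density bounds of $P_0$. A lower bound is stronger when it requires validity only on this smaller set.

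Except in Section \ref{sec:fixed}, limits are taken as $d\to\infty$, and $N$ and $\rho$ may depend on $d$. A test $\phi$ has \emph{asymptotic level $\alpha$ on $\mathcal H$} if $\limsup\sup_{P\in\mathcal H}E_P[\phi]\le\alpha$. Its \emph{power} is $E_{P_0}[\phi]$.

For IVQR, set $Z_0:=1$ and
\[
\Psi_{P,j}(\theta):=E_P[Z_j(1\{Y\le\theta_0+D'\theta_D\}-\tau)],\qquad j=0,\dots,d.
\]
Let $\Psi_{N,j}$ be the sample analog. The game of KW requires positive regressors and instruments, so in the two special designs we recode them as $D_j+1$ and $Z_j+2$. Player $j$ controls the $j$-th coefficient. Her \emph{best response} solves the $j$-th recoded moment equation given the other coefficients, and it is a weighted quantile regression. One round of responses, starting with the intercept, defines a map $M$ on the slope coefficients.

The next result shows that the binary design poses no difficulty for estimation, or for inference with unlimited computation.

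\begin{proposition}\label{prop:easy}
Consider IVQR in the binary design. Let $N\ge Cd^4/\rho^2$ for a sufficiently large constant $C$.
\begin{enumerate}
\item[(i)] The test that rejects when
\[
\inf_{\theta:\,\theta_1=\theta_1^*+t}\ \max_{0\le j\le d}|\Psi_{N,j}(\theta)|>\sqrt{2\log(2(d+1)/\alpha)/N}
\]
has level $\alpha$ on $\Ht$ in finite samples, and its power tends to one.
\item[(ii)] The Wald ratios $\hat\theta_j:=\sum_iZ_{ij}Y_i/\sum_iZ_{ij}D_{ij}$ satisfy $\|\hat\theta_D-\theta_D^*\|_2\to0$ in $P_0$-probability.
\item[(iii)] The Jacobian of the population map $M$ at $\theta_D^*$ has spectral radius below one.
\end{enumerate}
\end{proposition}

\subsection{Computation}

A test reads each observed number after clipping it to $[-2^L,2^L]$ and rounding it to a multiple of $2^{-L}$, for an $L$ of its choice. It then evaluates a Boolean circuit with two-input gates, which may use random bits. The \emph{cost} of the test is the number of gates, including inputs. If $N$ is polynomial in $d$, every polynomial-time algorithm gives a test whose cost is polynomial in $d$. The circuit may depend on $P_0$, so our lower bounds apply even to a researcher who knows the design at which power is evaluated.

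The \emph{noisy parity problem} is the following. A fair coin selects one of two scenarios for independent examples $(x,y)\in\{-1,1\}^n\times\{-1,1\}$. In the first, the examples are uniform. In the second, a set $S$ of $k$ indices is drawn uniformly, once and for all. Then $x$ is uniform, and $y=\prod_{j\in S}x_j$ with probability $3/4$. Let $\Par_k(n)$ be the fewest gates in a circuit that reads any number of examples and identifies the scenario with probability at least $2/3$.

\begin{assumption}\label{ass:parity}
\mbox{}
\begin{enumerate}
\item For every $\gamma>0$ there is a $k$ such that $\Par_k(n)\ge n^\gamma$ for all large $n$.
\item There is a $c_0>0$ such that, for every $k$, $\Par_k(n)\ge n^{c_0k}$ for all large $n$.
\end{enumerate}
\end{assumption}

Assumption \ref{ass:parity} is the circuit form of a common conjecture; see Feldman et al.\ (2009) and Klivans and Kothari (2014). Exhaustive search takes about $n^k$ steps, and the algorithm of Valiant (2015) takes about $n^{0.8k}$. The second part implies the first and is used only in Theorem \ref{thm:rate}(i).

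\section{Impossibility of Fast Robust Inference}\label{sec:main}

\subsection{General Residual Functions}

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass:design} holds.
\begin{enumerate}
\item[(i)] Suppose further that Assumption \ref{ass:parity}.1 holds and that $\psi$ is not a polynomial. For every $\gamma>0$ there is a $\rho_0>0$ with the following property. If $\rho\le\rho_0$ for all large $d$, then every test with cost $O(d^\gamma)$ and asymptotic level $\alpha$ on $\Hs$ satisfies
\[
\limsup E_{P_0}[\phi]\le\alpha.
\]
In particular, if $\rho\to0$, this bound holds for every such test of polynomial cost.
\item[(ii)] Suppose instead that $\psi$ is a polynomial and that the design is binary. Then there is a test with asymptotic level $\alpha$ on $\Hs$ and power tending to one, whose sample size and cost are polynomial in $d$ and $1/\rho$.
\end{enumerate}
\end{theorem}

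In the binary design with $\rho\to0$ and $1/\rho$ at most polynomial in $d$, the two parts give a dichotomy. Under Assumption \ref{ass:parity}.1, a fast robust test with nontrivial power exists if and only if $\psi$ is a polynomial. Part (i) treats the test as a black box. It therefore covers bootstrap methods, polynomial-length Markov chains, integer programs that are stopped early, and procedures that begin with a pretest.

\begin{corollary}\label{cor:ci}
Suppose that the conditions of Theorem \ref{thm:main}(i) hold and $\rho\to0$. Let $CI$ be an interval computed at polynomial cost such that, for every $t\neq0$,
\[
\liminf\inf_{P\in\Hs}P(\theta_1^*+t\in CI)\ge1-\alpha.
\]
Then $\liminf P_0\big([\theta_1^*-K,\theta_1^*+K]\subset CI\big)\ge1-2\alpha$ for every $K>0$.
\end{corollary}

\subsection{Hidden Solutions}

We now describe the perturbations behind the lower bounds. Fix $k$ and write $v:=(\varepsilon,D_1,Z_1)$. For a function $b(v,z_1,\dots,z_k)$, let $\|b\|$ be the infimum of the numbers $K\geq 0$ for which
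\[
b(v,z_1,\dots,z_k)=K\,E\Big[u_0(\omega,v)\prod_{i=1}^ku_i(\omega,z_i)\Big]
\]
for some random element $\omega$ and functions $|u_i|\le1$. This quantity is subadditive and bounds $\sup|b|$. Multiplying $b$ by a function of $v$ that is bounded by $C$ multiplies $\|b\|$ by at most $C$.

Let $\zeta$ be a function on $[0,1]$ with $\int\zeta\,d\lambda=0$ and $|\zeta|\le q_j$ for $j\ge2$. Suppose that $\|b\|<1/2$. For each tuple $S=(j_1,\dots,j_k)$ of distinct indices in $\{2,\dots,d\}$, define a law $P_S$ by
\begin{equation}\label{eq:plant}
\frac{dP_S}{dP_0}:=1+b(v,Z_{j_1},\dots,Z_{j_k})\prod_{j\in S}\frac{\zeta(D_j)}{q_j(D_j)}.
\end{equation}
This ratio lies in $[1/2,3/2]$. The perturbation vanishes when any one regressor in $S$ is integrated out. The following lemma shows that all such perturbations are as hard to detect as a noisy parity.

\begin{lemma}\label{lem:reduction}
Suppose that Assumption \ref{ass:design} holds. Let $\eta>0$, and let $\phi$ be a test of cost $s$ with $E_{P_S}[\phi]\le E_{P_0}[\phi]-\eta$ for all $S$. Then $\Par_k(d-1)\le Cs^2$, where $C$ depends only on $k$, $\eta$, and $f$.
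\end{lemma}

To prove Theorem \ref{thm:main}(i), we raise the first coefficient by $t$ and each coefficient in $S$ by a small $h$, and we adjust the intercept. Under $P_0$, the new parameter violates \eqref{eq:model} by $O(\rho)$. The perturbation acts on the moment through a $k$-th order difference of $\psi$. Unless $\psi$ is a polynomial, this difference can be made nonzero, and a function $b$ of order $\rho$ then removes the violation exactly.

\begin{remark}
Let $k\ge2$. For each $j$, the law of $(\varepsilon,Z,D_j)$ is the same under $P_S$ and $P_0$. Hence $\theta^*$ still solves \eqref{eq:model}, and neither the first-stage regressions nor the Jacobian at $\theta^*$ change. What fails under $P_S$ is global identification. Procedures that assume global identification are outside the scope of our results. \qed
\end{remark}

\subsection{Linearity at All Quantile Levels}

The IVQR model implies more than \eqref{eq:model} at a single $\tau$, and a test might exploit the other quantile levels. In the binary design, let $\Lt$ be the set of $P\in\Hs$ with the following properties. The conditional density of $Y$ given $(D,Z)$ is continuous, and
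\[
Y=\theta_0(U)+D'\theta_D(U),\qquad U\sim U(0,1)\text{ independent of }Z.
\]
The map $u\mapsto\theta_0(u)+x'\theta_D(u)$ is strictly increasing for every $x\in\{0,1\}^d$. Finally, $\theta_1(\tau)=\theta_1^*+t$. These laws are generated by a linear IVQR model with rank invariance and noncrossing quantile functions.

\begin{theorem}\label{thm:linear}
Consider IVQR in the binary design, and suppose that Assumption \ref{ass:parity}.1 holds. Then Theorem \ref{thm:main}(i) and Corollary \ref{cor:ci} remain true with $\Lt$ in place of $\Hs$.
\end{theorem}

Here the perturbation must solve a continuum of equations. The second structure cannot have constant effects, because linear IV would refute it. We let its first coefficient vary with $u$ in a way that makes the whole system solvable; see Lemma \ref{lem:transport} in the appendix.

\section{Instrument Strength and Computational Cost}\label{sec:rate}

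Theorem \ref{thm:main} shows that the exponent of $d$ must diverge as $\rho\to0$. We now determine its growth, up to a logarithm, in a design where only the first treatment is selected on $\varepsilon$. The test must still be valid when all treatments are endogenous.

\begin{theorem}\label{thm:rate}
Consider IVQR in the binary design with $m_2=\dots=m_d=0$. There are positive constants $c$, $C$, and $\rho_0$ such that the following holds for every fixed $\rho\le\rho_0$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{ass:parity}.2, every test with asymptotic level $\alpha$ on $\Ht$ and cost $O(d^{c/\rho})$ satisfies $\limsup E_{P_0}[\phi]\le\alpha$.
\item[(ii)] There is a test with finite-sample level $\alpha$ on $\Ht$ and power tending to one, whose sample size and cost are at most $d^{C\log(1/\rho)/\rho}$.
\end{enumerate}
\end{theorem}

In Proposition \ref{prop:easy}, halving the share of compliers can be offset by quadrupling the sample. In Theorem \ref{thm:rate}(i), it doubles the exponent of the lower bound, whatever the sample size.

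The test in part (ii) rejects when all sample moments of degree up to $C\log(1/\rho)/\rho$ are close to their values under $P_0$. The proof shows that every law in $\Ht$ differs from $P_0$ in one of these moments, with no bound on the parameter space and no smoothness condition. The test is tailored to $P_0$. Its role is to show that part (i) is nearly sharp, and we do not propose it for applications.

\section{Decentralized Procedures in Fixed Dimension}\label{sec:fixed}

KW are mainly concerned with a moderate number of endogenous regressors and a large sample. We therefore fix $d$ and consider procedures built from the operations that their algorithms use. Such a procedure may be adaptive and randomized, and it may compute without limit. It learns about $P$ only through two kinds of queries, each answered with tolerance $\xi$.
\begin{enumerate}
\item A \emph{moment query} specifies a function $g(Y,D,Z)$ with $|g|\le1$. The answer is any number within $\xi$ of $E_P[g]$.
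\item A \emph{best response query} specifies a player and the other players' coefficients. The answer is any coefficient at which her moment is within $\xi$ of zero. (Each recoded instrument is scaled to have maximum one.)
\end{enumerate}
The tolerance is an idealization of sampling error, for which $\xi$ is of order $N^{-1/2}$. A procedure is \emph{valid} if it rejects with probability at most $\alpha$ for every $P\in\Hs$ and every admissible way of answering.

\begin{theorem}\label{thm:grid}
Consider IVQR in the continuous design with fixed $d\ge2$. There are constants $c,C>0$, not depending on $\rho$ or $\xi$, such that the following holds for $\rho\le c$.
\begin{enumerate}
\item[(i)] Suppose that a valid procedure makes at most $Q$ queries. When it receives exact answers under $P_0$, it rejects with probability at most $\alpha+CQ\rho^{d-1}/\xi^2$.
\item[(ii)] If $\xi\le c\rho$, a grid search with at most $C\rho^{-(d-1)}$ queries is valid and always rejects under $P_0$.
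\end{enumerate}
\end{theorem}

For example, let $\xi=N^{-1/2}$ and $\rho=N^{-\beta}$ with $0<\beta<1/2$, so that $N\rho^2\to\infty$. Grid search uses $O(N^{\beta(d-1)})$ queries. Every valid procedure with power bounded away from $\alpha$ from above uses at least a constant times $N^{\beta(d-1)-1}$.

\section{Conclusion}\label{sec:conclusion}

Decentralization speeds up estimation because it only has to find one equilibrium. Robust inference has to exclude all others. In the designs studied here the second task is much harder than the first. This holds for all tests under the noisy parity conjecture, and unconditionally for procedures that use only approximate moments and best responses.

Our bounds are asymptotic, and we have not optimized their constants. They leave a logarithmic gap in Theorem \ref{thm:rate}, and they do not determine the exponent for the smaller class $\Lt$. A further question is which interpretable restrictions on selection exclude the hidden solutions while still allowing for weak instruments. Any fast procedure with power in the setting of Theorem \ref{thm:main}(i) has to rule these solutions out by assumption.

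\appendix

\section{Proofs of Theoretical Results in Section \ref{sec:setup}}

Throughout the appendix, we write
\[
a:=\theta_0-\theta_0^*,\qquad\delta:=\theta_D-\theta_D^*,\qquad R:=a+\delta'D-\varepsilon.
\]
Thus $Y\le\theta_0+D'\theta_D$ if and only if $R\ge0$. Let $\tau_0:=\min(\tau,1-\tau)/4$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{lemma}\label{lem:influence}
Let $\varepsilon$ be distributed as in the binary IVQR design. Given $\varepsilon=e$, let the $D_j$ be independent Bernoulli variables with means $\pi_j(e)\in[1/8,7/8]$, where $\sum_j|\pi_j'|\le\Lambda$ and $\Lambda\ge1$. Define
\[
I_j(e):=P(R\ge0\mid D_j=1,\varepsilon=e)-P(R\ge0\mid D_j=0,\varepsilon=e),
\]
so that $\delta_jI_j\ge0$. If $\delta_1=t$ and $|P(R\ge0)-\tau|\le\tau_0$, then
\[
\sum_j|\delta_j|\,E|I_j(\varepsilon)|\ge c\|\delta\|_2/\Lambda,
\]
where $c$ depends only on $\tau$ and $t$.
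\end{lemma}

\begin{proof}
Condition on $\varepsilon=e$. Let $p(e):=P(R\ge0\mid\varepsilon=e)$, and let $X$ be $\delta'D$ minus its conditional mean. Then
\[
\sum_j\delta_jI_j(e)\pi_j(e)(1-\pi_j(e))=\Cov(X,1\{R\ge0\})=\int_0^{p(e)}Q_X(1-u)\,du,
\]
where $Q_X$ is the quantile function of $X$. The integral is concave in its upper limit, vanishes at $0$ and $1$, and has maximum $E|X|/2$. It is therefore at least $\min(p(e),1-p(e))E|X|/2$. We have $EX^2\ge7\|\delta\|_2^2/64$ and $EX^4\le3\|\delta\|_2^4$, so H\"older's inequality gives $E|X|\ge c\|\delta\|_2$.

Let $c_1:=\min(\tau_0,1/32)$, $A:=\{p<c_1\}$, and $B:=\{p>1-c_1\}$. It remains to show that $P(\varepsilon\notin A\cup B)\ge c/\Lambda$. We may assume that this probability is below $\tau_0$. Since $E[p(\varepsilon)]\in[3\tau_0,1-3\tau_0]$, both $A$ and $B$ then have probability at least $\tau_0$. Both sets thus meet a bounded interval that depends only on $\tau$.

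Changing $D_1$ moves $\delta'D$ by $|t|$. Hence $\delta'D$ falls in any interval shorter than $|t|$ with conditional probability at most $7/8$. Moreover, the laws of $D$ given $e$ and $e'$ are within $\Lambda|e-e'|$ in total variation. It follows that $|p(e)-p(e')|\le15/16$ whenever $|e-e'|\le\iota:=\min(|t|/2,1/(16\Lambda))$. So between a point of $A$ and a point of $B$ lies an open interval of length $\iota$ that meets neither set. Because $f$ is bounded below on bounded intervals, $P(\varepsilon\notin A\cup B)\ge c\iota$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:easy}]
(i) Under $P\in\Ht$, all population moments vanish at some $\theta$ with $\theta_1=\theta_1^*+t$. Hoeffding's inequality and a union bound give the level.

Under $P_0$, we have $\Psi_{P_0,j}(\theta)=(\rho/2)E[I_j(\varepsilon)]$ for $j\ge1$. If $\delta_1=t$, then either $|\Psi_{P_0,0}(\theta)|>\tau_0$ or Lemma \ref{lem:influence} applies with $\Lambda=O(d)$. In both cases $\max_j|\Psi_{P_0,j}(\theta)|\ge c\rho d^{-3/2}$. Halfspaces in $(Y,D)$ have VC dimension $O(d)$. The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) gives $E\sup_\theta|\Psi_{N,j}-\Psi_{P_0,j}|\le C\sqrt{d/N}$. By the bounded differences inequality, all $d+1$ suprema are at most $(C+1)\sqrt{d/N}$ with probability tending to one. The power therefore tends to one.

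(ii) The instrument $Z_j$ is independent of $Y-D_j\theta_j^*$, whose second moment is $O(d^2)$. Also, $E[Z_jD_j]=\rho/2$, and with probability tending to one all sample analogs of these means exceed $\rho/4$. Hence $\|\hat\theta_D-\theta_D^*\|_2^2=O_P(d^3/(N\rho^2))=o_P(1)$.

(iii) Let $u$ and $v$ be the means, given $\varepsilon=0$, of the recoded instruments and regressors, each including the constant. Both vectors are positive. The Jacobian of the recoded moments at the true parameter is
\[
f(0)\big(uv'+\tfrac\rho2\operatorname{diag}(0,1,\dots,1)\big).
\]
The linearization of one round of responses is the Gauss--Seidel iteration for this matrix. Scaling rows and columns does not change the eigenvalues of that iteration. Dividing the rows by $u$ and the columns by $v$ gives a symmetric positive definite matrix, for which the Gauss--Seidel iteration has spectral radius below one. A round does not depend on the initial intercept, so the Jacobian of $M$ has the same spectral radius.
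\end{proof}

\section{Proofs of Theoretical Results in Section \ref{sec:main}}

\begin{proof}[Proof of Lemma \ref{lem:reduction}]
\emph{Step 1: Simulation.} Index the coordinates of $x$ by $2,\dots,d$, and give each index $j$ a color $i(j)\in\{1,\dots,k\}$. Write $b=\frac12E[u_0\prod_iu_i]$. We convert one example $(x,y)$ into one observation as follows.

Draw $(\varepsilon,Z,D_1)$ from $P_0$, draw $\omega$ independently, and draw a sign $\beta$ with conditional mean $u_0(\omega,v)$. Set $\tilde x_j:=\beta yx_j$ if $i(j)=1$, and $\tilde x_j:=x_j$ otherwise. For $j\ge2$, draw the $D_j$ independently from the densities
\[
q_j+\tilde x_j\,u_{i(j)}(\omega,Z_j)\,\zeta.
\]
Finally, set $Y:=\theta_0^*+D'\theta_D^*+\varepsilon$.

In the uniform scenario, $\tilde x$ is uniform given $(\omega,\varepsilon,Z,D_1)$, so the observation has law $P_0$. Consider the parity scenario, and suppose that $S$ contains one index of each color. Then $\tilde x$ has conditional density $1+\frac12u_0(\omega,v)\prod_{j\in S}\tilde x_j$ with respect to the uniform law. Averaging over $\tilde x$, the conditional density of $(D_2,\dots,D_d)$ is
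\[
\prod_{j\ge2}q_j(D_j)+\tfrac12u_0(\omega,v)\prod_{j\in S}u_{i(j)}(\omega,Z_j)\zeta(D_j)\prod_{j\ge2,\,j\notin S}q_j(D_j).
\]
Averaging over $\omega$ gives $P_S$, with $S$ ordered by color.

\emph{Step 2: Amplification.} We use color coding (Alon, Yuster, and Zwick, 1995). A random coloring gives the elements of $S$ distinct colors with probability $k!/k^k\ge e^{-k}$. Try $\lceil3e^k\rceil$ independent colorings. For each, estimate the rejection probability of $\phi$ from independent simulated samples. A number of samples depending only on $k$ and $\eta$ makes all estimates accurate to $\eta/3$ with probability $0.95$. Report a parity if some estimate is below $E_{P_0}[\phi]-\eta/2$. This answer is correct with probability at least $0.9$.

\emph{Step 3: Conversion to a circuit.} For each simulated $D_j$, draw in advance one candidate for each sign of $\tilde x_j$. All random draws are then independent of the examples. The examples only select among the candidates, and $Y$ is a sum of $d$ selected numbers. The first of these, $\theta_0^*+\theta_1^*D_1+\varepsilon$, can be clipped at $\pm(2^L+d)$ without changing the input to $\phi$. Truncate all $d$ numbers to $L'$ binary places.

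The rounded value of $Y$ changes only if $Y$ is within $d2^{-L'}$ of one of at most $2^{2L+2}$ rounding thresholds. In every scenario and for every coloring, $(\varepsilon,D)$ has density at most $4^d\sup f$ with respect to the product of Lebesgue measure and $\lambda^d$. The density of $Y$ obeys the same bound. Since $s\ge NdL$, some $L'=O(s)$ ensures that, with probability $0.9$, no input to $\phi$ changes.

By averaging, we can fix all random draws so that the answer is correct with probability at least $0.8$. They become constants of the circuit. Each simulated sample requires $O(NdL')=O(s^2)$ gates, and the number of samples is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Fix $k$. We show that, for all $\rho$ below a threshold that does not depend on $d$, there is a $b$ such that every $P_S$ belongs to $\Hs$.

Let $\zeta(x):=(x-\int u\,\lambda(du))/4$. Then $|\zeta|\le1/4\le q_j$ and $\mu:=\int x\zeta(x)\lambda(dx)>0$. For $h>0$, define
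\[
A_h(r):=\int\psi\Big(r-h\sum_{i=1}^kx_i\Big)\prod_{i=1}^k\zeta(x_i)\lambda(dx_i).
\]
For smooth compactly supported $\varphi$, a Taylor expansion of $\varphi$ gives
\[
\int A_h\varphi=h^k\mu^k\int\psi\varphi^{(k)}+o(h^k).
\]
If $A_h$ vanished almost everywhere for all $h\le1/k$, the $k$-th distributional derivative of $\psi$ would be zero. Then $\psi$ would equal a polynomial almost everywhere and, being monotone, everywhere. So we can fix $h\le1/k$ such that $A_h\ne0$ on a set of positive measure.

Let $\delta_1=t$, let $\delta_j=h$ for $j\in S$, and let $\delta_j=0$ otherwise. Write $z_0:=Z_1$ and $z_i:=Z_{j_i}$. Expanding the product of the densities gives
\begin{equation}\label{eq:expand}
g:=E_{P_0}[\psi(\varepsilon-a-\delta'D)\mid Z]=\sum_{A\subset\{0,\dots,k\}}\rho^{|A|}g_A,
\end{equation}
where
\[
g_A:=\int\psi\Big(e-a-tx_0-h\sum_{i=1}^kx_i\Big)\prod_{i\in A}\ell(x_i,z_i,e)\prod_{i\notin A}p_{i+1}(x_i,e)\,f(e)\,de\,\lambda^{k+1}(dx).
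\]
The term $g_\emptyset$ does not depend on $Z$, and it is continuous in $a$ by dominated convergence. Since $\psi$ is nondecreasing and $E[\psi(\varepsilon)]=0$, it is nonnegative at $a=-|t|-1$ and nonpositive at $a=|t|+1$. Choose $a$ in between with $g_\emptyset=0$. Then $\|\theta-\theta^*\|_1\le2|t|+2$.

Each remaining $g_A$ is an integral, over $\omega=(e,x)$, of products of functions of the individual $z_i$. Hence $\|g_A\|\le C$ and $\|g\|\le C\rho$. Define
\begin{equation}\label{eq:b}
\kappa:=\int|A_h(e-a-tx)|\,f(e)\,de\,\lambda(dx),\qquad
b:=-\frac{g\,\sign A_h(\varepsilon-a-tD_1)}{\kappa\,q_1(D_1)}.
\end{equation}
Here $0<\kappa<\infty$ by Assumption \ref{ass:design}.1, and $\|b\|\le4\|g\|/\kappa$. This is below $1/2$ for small $\rho$. The law of $Z$ is the same under $P_S$ and $P_0$, so \eqref{eq:plant} gives
\[
E_{P_S}[\psi(\varepsilon-a-\delta'D)\mid Z]=g+E_{P_0}[b\,A_h(\varepsilon-a-tD_1)\mid Z]=g-g=0.
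\]
Thus $P_S\in\Hs$ for all $S$.

Given $\gamma$, choose $k$ with $\Par_k(n)\ge n^{2\gamma+1}$ for large $n$, and let $\rho_0$ be the threshold for this $k$. Suppose that a test with asymptotic level $\alpha$ and cost $O(d^\gamma)$ has $\limsup E_{P_0}[\phi]>\alpha$. Then Lemma \ref{lem:reduction} gives $\Par_k(d-1)=O(d^{2\gamma})$ along a subsequence, a contradiction.

(ii) Let $\psi$ have degree $n$. Take $\theta$ with $\delta_1=t$ and $\|\theta-\theta^*\|_1\le2|t|+2$. The moment $E_P[Z_1\psi(\varepsilon-a-\delta'D)]$ is a linear combination of the $O(d^n)$ moments
\[
E_P\Big[Z_1\varepsilon^i\prod_{j\in A}D_j\Big],\qquad i+|A|\le n.
\]
The absolute values of the coefficients have a bounded sum. Under $P_0$, the combination equals $(\rho/2)E[\psi(X-t)-\psi(X)]$, where $X:=\varepsilon-a-\sum_{j\ge2}\delta_jD_j$. The polynomial $\psi(x-t)-\psi(x)$ has no real zero, so it is bounded away from zero.

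Every $P\in\Hs$ therefore differs from $P_0$ by at least $c\rho$ in one of the listed moments. Reject when all their sample analogs are within $c\rho/2$ of the values under $P_0$. The variances are uniformly bounded on $\Hs\cup\{P_0\}$. With $N=\lceil d^{n+1}/\rho^2\rceil$, Chebyshev's inequality shows that both error probabilities tend to zero. Since $\varepsilon$ has Gaussian tails under all these laws, precision $L=O(\log N)$ suffices.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ci}]
Apply Theorem \ref{thm:main}(i) to the tests $1\{\theta_1^*+t\notin CI\}$ for $t=K$ and $t=-K$. An interval that contains both points contains the segment between them.
\end{proof}

For the next lemma, let $\mathcal C$ be the space of continuous functions on $\R$ with compact support. Define $B_sg(r):=g(r-s)$ and $\Delta g(r):=g(r+h)-g(r)$. For an increasing diffeomorphism $T$ of $\R$, let $T_\#g:=(g\circ T^{-1})\,(T^{-1})'$. If $X$ has density $g$, then $T(X)$ has density $T_\#g$.

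\begin{lemma}\label{lem:transport}
Fix $k\ge1$, $h>0$, and $a\in\R$. There is a smooth increasing diffeomorphism $T$, equal to the identity outside a compact subset of $(a,\infty)$, with the following property. Every twice continuously differentiable $g\in\mathcal C$ with $\int g=0$ belongs to
\[
\mathcal W:=\Delta^k\mathcal C+T_\#\Delta^k\mathcal C.
\]
\end{lemma}

\begin{proof}
By rescaling, we may take $h=1$.

\emph{Step 1: Construction of $T$.} Consider the $4k$ triples $(I,s,l)$ with $I\in\{[0,2/3],[1/2,7/6]\}$, $s\in\{1,\sqrt2\}$, and $l\in\{1,\dots,k\}$. Assign to each an integer $n>a+k+1$, with any two of these integers at least $k+6$ apart. For each triple, let $T$ be the identity on $I+n-1,\dots,I+n-k$, and let it be translation by $s$ on $I+n$. Interpolate smoothly across the gap between $I+n-1$ and $I+n$, and return to the identity by $n+4$. Elsewhere let $T$ be the identity.

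\emph{Step 2: $(B_s-1)\mathcal C\subset\mathcal W$ for both values of $s$.} Fix $I$ and $s$, let $n_1,\dots,n_k$ be their integers, and let $g\in\mathcal C$ be supported in $I$. We have
\[
\Delta^kB_{n_l}g=\sum_{i=0}^k(-1)^{k-i}\binom kiB_{n_l-i}g.
\]
The map $T_\#$ shifts the term $i=0$ by $s$ and fixes the others. Hence
\[
(B_s-1)B_{n_l}g=(-1)^k(T_\#-1)\Delta^kB_{n_l}g\in\mathcal W.
\]
For any integer $n$, Lagrange interpolation gives weights $c_l$ with $\sum_lc_ln_l^i=n^i$ for $0\le i<k$. The Laurent polynomial $x^n-\sum_lc_lx^{n_l}$ is then divisible by $(x-1)^k$. So $B_ng-\sum_lc_lB_{n_l}g\in\Delta^k\mathcal C$. This space is invariant under translations, and therefore $(B_s-1)B_ng\in\mathcal W$. The interiors of the integer translates of the two intervals cover $\R$, so a partition of unity completes the step.

\emph{Step 3: Conclusion.} Let $g$ be as in the statement, and let $G(x):=\sum_{n\in\mathbb Z}g(x+n)$. This periodic function is twice continuously differentiable and has mean zero. Its Fourier coefficients thus satisfy $\hat G_0=0$ and $\sum_j|j||\hat G_j|<\infty$. Since $\sqrt2$ is a quadratic irrational, $|1-e^{2\pi\mathrm ij\sqrt2}|\ge c/|j|$ for $j\ne0$. Dividing the coefficients gives a continuous periodic $H$ with $(B_{\sqrt2}-1)H=G$.

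Choose $w\in\mathcal C$ with $\sum_nw(x+n)=1$, and set $\tilde g:=g-(B_{\sqrt2}-1)(wH)$. Then $\sum_n\tilde g(x+n)=0$ for all $x$. Hence $\sum_{n\ge0}B_n\tilde g$ has compact support, and applying $1-B_1$ to it gives $\tilde g$. By Step 2, $g\in\mathcal W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Fix $k$, and let $h:=1/k$ and $\zeta(x):=(2x-1)/4$. It suffices to find $b$ with $\|b\|\le C\rho$ such that every $P_S$ lies in $\Lt$. The conclusion then follows from Lemma \ref{lem:reduction}, exactly as before.

Let $\tilde\varepsilon:=\varepsilon-h\sum_{j\in S}D_j$. Define $z_0,\dots,z_k$ as above, and let $z_A:=\prod_{i\in A}z_i$. Under $P_0$ and given $Z$, the joint density of $(\tilde\varepsilon,D_1)$ at $(r,x)\in\R\times\{0,1\}$ has the form
\[
\sum_{A\subset\{0,\dots,k\}}\rho^{|A|}z_A\,g_{A,x}(r).
\]
The functions $g_{A,x}$ do not depend on $\rho$, $d$, or $S$. They satisfy
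\begin{equation}\label{eq:tail}
|g_{A,x}(r)|\le C\sum_{i=0}^kf(r+ih).
\end{equation}
Their first two derivatives are continuous and obey the same bound with an extra factor $1+r^2$. Moreover, $g_{\emptyset,x}>0$, and $\int(g_{A,0}+g_{A,1})=0$ for $A\ne\emptyset$. Let $a$ be the $\tau$-quantile of $\tilde\varepsilon-tD_1$ under the density $g_{\emptyset,x}(r)$. Then $|a|\le|t|+1$. Take $T$ from Lemma \ref{lem:transport}.

\emph{Step 1: The tails.} Fix $A\ne\emptyset$ and $x$, and write $g=g_{A,x}$. Define
\[
b^+(r):=(-1)^k\sum_{n\ge0}\binom{n+k-1}{k-1}g(r+nh),\qquad
b^-(r):=\sum_{n\ge0}\binom{n+k-1}{k-1}g(r-(n+k)h).
\]
Both series converge locally uniformly with two derivatives, and $\Delta^kb^\pm=g$. By \eqref{eq:tail} and the normality of $f$, we have $|b^+|\le Cf$ on $[-1,\infty)$ and $|b^-|\le Cf$ on $(-\infty,1]$. Join them with a smooth cutoff on $[-1,1]$. This gives a twice continuously differentiable $\tilde b_{A,x}$ such that $|\tilde b_{A,x}|\le Cf$ and $g_{A,x}-\Delta^k\tilde b_{A,x}$ has compact support.

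\emph{Step 2: The remainder.} The function
\[
(g_{A,0}-\Delta^k\tilde b_{A,0})+T_\#B_{-t}(g_{A,1}-\Delta^k\tilde b_{A,1})
\]
is twice continuously differentiable, has compact support, and integrates to zero. By Lemma \ref{lem:transport}, it lies in $\mathcal W$. Since $B_{-t}$ commutes with $\Delta$, there are continuous functions $b_{A,x}$ with $|b_{A,x}|\le Cf$ and
\begin{equation}\label{eq:cancel}
(g_{A,0}+\Delta^kb_{A,0})+T_\#B_{-t}(g_{A,1}+\Delta^kb_{A,1})=0.
\end{equation}

\emph{Step 3: The second structure.} Set
\[
b:=\frac{2\cdot8^k}{f(\varepsilon)q_1(D_1)}\sum_{A\ne\emptyset}\rho^{|A|}z_A\,b_{A,D_1}(\varepsilon).
\]
Then $\|b\|\le C\rho$, and $b$ is continuous in $\varepsilon$. Consider the conditional density of $(\varepsilon,D_1,(D_j)_{j\in S})$ given $Z$, with respect to Lebesgue and counting measure. The perturbation \eqref{eq:plant} adds to it
\[
\sum_{A\ne\emptyset}\rho^{|A|}z_Ab_{A,D_1}(\varepsilon)\prod_{j\in S}(2D_j-1).
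\]
It therefore replaces $g_{A,x}$ by $g_{A,x}+\Delta^kb_{A,x}$ for each $A\ne\emptyset$.

Let $V:=\tilde\varepsilon$ if $D_1=0$, and $V:=T(\tilde\varepsilon-t)$ if $D_1=1$. By \eqref{eq:cancel}, the density of $V$ given $Z$ under $P_S$ is $g_{\emptyset,0}+T_\#B_{-t}g_{\emptyset,1}$. This density is positive and does not depend on $Z$. Let $F$ be its distribution function. Then $U:=F(V)$ is uniform and independent of $Z$, and
\[
Y=\theta_0^*+V+D_1\big(\theta_1^*+t+T^{-1}(V)-V\big)+\sum_{j\ge2}D_j\big(\theta_j^*+h1\{j\in S\}\big).
\]
The right side is linear in $D$, and it is strictly increasing in $V=F^{-1}(U)$ for both values of $D_1$. Since $T$ is the identity on $(-\infty,a]$, we have $F(a)=\tau$ and $T^{-1}(a)=a$. Hence $\theta_1(\tau)=\theta_1^*+t$ and $\|\theta(\tau)-\theta^*\|_1\le2|t|+2$. So $P_S\in\Lt$.
\end{proof}

\section{Proofs of Theoretical Results in Section \ref{sec:rate}}

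In this appendix, constants do not depend on $k$, $d$, or $\rho$.

\begin{proof}[Proof of Theorem \ref{thm:rate}(i)]
We repeat the construction \eqref{eq:expand}--\eqref{eq:b} with $h=1$ and $\zeta(x)=(1-\rho)(2x-1)$. This $\zeta$ is allowed because $q_j\ge1-\rho$ for $j\ge2$. Let $k$ be large, with $\rho k\le1$.

In the definition of $g_\emptyset$, the sum $\sum_{i\ge1}x_i$ is binomial with parameters $k$ and $1/2$. By Chebyshev's inequality, the solution of $g_\emptyset=0$ satisfies $|a+k/2|\le C\sqrt k$. For $r\in(n-1,n]$ and $1\le n\le k$,
\[
|A_1(r)|=\Big(\frac{1-\rho}2\Big)^k\Big|\sum_{i\ge n}(-1)^i\binom ki\Big|=\Big(\frac{1-\rho}2\Big)^k\binom{k-1}{n-1}.
\]
By Stirling's formula, this is at least $c/\sqrt k$ when $r=k/2+O(\sqrt k)$. Integrating over $|e|\le1$ gives $\kappa\ge c/\sqrt k$.

For $A\ne\emptyset$, $g_A$ is a constant multiple of $z_A$. Pick $i\in A$, and pair the terms with $x_i=0$ and $x_i=1$. They cancel unless the sum of the $x_l$ with $l\notin\{0,i\}$ lies in an interval of length $\max(1,|t|)$ determined by $(e,x_0)$. This event has probability at most $C/\sqrt k$. Therefore
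\[
\|g\|\le Ck^{-1/2}\big((1+\rho)^{k+1}-1\big)\le C\rho\sqrt k,\qquad\|b\|\le4\|g\|/\kappa\le C\rho k.
\]
We can thus take $k=\lfloor c_1/\rho\rfloor$ for a small constant $c_1$, and every $P_S$ lies in $\Ht$. By Lemma \ref{lem:reduction} and Assumption \ref{ass:parity}.2, the claim holds with $c=c_0c_1/5$ when $\rho_0$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}(ii)]
Let $\eta:=c_1\rho$, where $c_1$ is a small constant fixed in Step 2. Let $L$ now denote the smallest even integer with $L\ge\log_2(4/\eta)$. Set $k:=\lceil80L/\rho\rceil$ and $n:=64k$. Then $k=O(\log(1/\rho)/\rho)$.

Under any law, define $\varepsilon:=Y-\theta_0^*-D'\theta_D^*$. Divide $\R$ into $\lceil8/\eta\rceil$ intervals of equal probability under $f$, and enlarge each by $\eta/100$ on both sides. From data rounded to $O(\log(d/\eta))$ digits, we can always select an enlarged closed interval that contains $\varepsilon$. Call it the \emph{label}. The intervals containing any given point have total probability at most $\eta/2$ under $f$.

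A \emph{feature} is the indicator of one label times a monomial of degree at most $3n+k+1$ in the signs $Z_j$ and $2D_j-1$. There are $d^{O(k)}$ features. We prove the following claim: for every $P\in\Ht$, the means of some feature under $P$ and $P_0$ differ by at least $d^{-Ck}$.

Given the claim, reject when all sample means are within $d^{-Ck}/2$ of their values under $P_0$. By Hoeffding's inequality, a sample size and cost of $d^{O(k)}$ give level $\alpha$ and power tending to one. To prove the claim, fix $P\in\Ht$ and its parameter $(a,\delta)$, so that $P(R\ge0\mid Z)=\tau$.

\emph{Step 1: Tilting the instruments.} We use truncated weights as in Montgomery-Smith (1990). If $\delta$ has more than $k$ nonzero coordinates, choose $\sigma>0$ such that
\[
w_j:=\sign(\delta_j)\min(1,|\delta_j|/\sigma)\qquad\text{satisfies}\qquad\sum_jw_j^2=k.
\]
Otherwise, let $\sigma:=0$ and $w_j:=\sign(\delta_j)$. In both cases $\sum_jw_j^2\le k$, $|\delta_j|\ge\sigma|w_j|$, and $|w_j|\ge|\delta_j|/\|\delta\|_2$.

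For $u\in[-1,1]$, let $P^u$ have density proportional to $e^{uw'Z}$ with respect to $P_0$. Under $P^u$, the error still has density $f$. Given $\varepsilon$, the treatments are independent with means $(1+m_j(\varepsilon)+\rho\tanh(uw_j))/2$. The function $F(u,r):=P^u(R\ge r)$ is nondecreasing in $u$.

For $u\in[-1,1/2]$, couple $P^u$ and $P^{u+1/2}$ monotonically, with the same $\varepsilon$. Each $D_j$ independently switches in the direction that raises $R$, with probability at least $\rho|w_j|/10$. If $\sigma>0$, the sum of $|w_j|$ over the switches has mean at least $\rho k/10$. By Chernoff's bound, it is at least $\rho k/20\ge4L$, except with probability $e^{-\rho k/80}\le\eta$. On this event, $R$ rises by at least $4L\sigma$. Hence
\begin{equation}\label{eq:shift}
F(1,4L\sigma)\ge F(1/2,0)-\eta,\qquad F(-1,-4L\sigma)\le F(0,0)+\eta.
\end{equation}
For $\sigma=0$, these inequalities follow from monotonicity.

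\emph{Step 2: A violation with a margin.} We show that
\begin{equation}\label{eq:margin}
F(1,4L\sigma)\ge\tau+5\eta\qquad\text{or}\qquad F(-1,-4L\sigma)\le\tau-5\eta.
\end{equation}
Otherwise, \eqref{eq:shift} gives $|F(u,0)-\tau|\le6\eta\le\tau_0$ for all $u\in[0,1/2]$. Only $m_1$ is nonconstant, so Lemma \ref{lem:influence} applies to $P^u$ with bounded $\Lambda$. Therefore
\[
\frac{\partial F(u,0)}{\partial u}=\frac\rho2\sum_j\frac{|w_j|}{\cosh^2(uw_j)}E|I_j(\varepsilon)|\ge c\rho\sum_j\frac{|\delta_j|}{\|\delta\|_2}E|I_j(\varepsilon)|\ge c_2\rho.
\]
Integrating gives $c_2\rho/2\le12\eta$. This is false if $c_1<c_2/24$.

We treat the first case in \eqref{eq:margin}. The second is identical, with $(R,w,\tau)$ replaced by $(-R,-w,1-\tau)$ and the events $\{R\ge r\}$ replaced by $\{-R>r\}$.

\emph{Step 3: A polynomial below the indicator.} Let $R^-\le R$ be obtained by replacing $\varepsilon$ with the upper endpoint of its label, which may be $+\infty$. If $R\ge4L\sigma>R^-$, the label contains both $\varepsilon$ and $a+\delta'D-4L\sigma$. Under $P^1$, the error is independent of $(D_2,\dots,D_d)$. Given these treatments, the second point takes only two values. The event thus has probability at most $\eta$, and
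\begin{equation}\label{eq:Rminus}
P^1(R^-\ge4L\sigma)\ge\tau+4\eta.
\end{equation}

We smooth the indicator with a band-limited kernel, following Diakonikolas, Kane, and Nelson (2010). Let $G$ be the distribution function with density proportional to $(\sin(x/L)/(x/L))^L$. Its characteristic function vanishes outside $[-1,1]$, so $|G^{(i)}|\le1$ for all $i$. The unnormalized density integrates to at least one, so
\[
G(-2L)=1-G(2L)\le\int_{2L}^\infty(L/x)^Ldx\le4\cdot2^{-L}\le\eta.
\]
Consequently, $1\{r\ge4L\}-2\eta\le G(r-2L)-\eta\le1\{r>0\}$.

Suppose that $\sigma>0$. Let $H:=\{j:|\delta_j|\ge\sigma\}\cup\{1\}$, so that $|H|\le k+1$. Define
\[
X:=\sum_{j\notin H}w_j(D_j-1/2),\qquad J:=R^-/\sigma-2L-X.
\]
The variable $J$ depends only on the label and $(D_j)_{j\in H}$. With the convention $G^{(i)}(-\infty)=0$, set
\[
\Pi:=\sum_{i<n}G^{(i)}(J)\frac{X^i}{i!}-\frac{X^n}{n!}-\eta.
\]
Since $n$ is even, Taylor's theorem gives, at every possible observation,
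\begin{equation}\label{eq:sandwich}
1\{R^-\ge4L\sigma\}-2\eta-2X^n/n!\le\Pi\le1\{R\ge0\}.
\end{equation}
If $\sigma=0$, let $H$ be the support of $\delta$, $X:=0$, and $\Pi:=1\{R^-\ge0\}$. Then \eqref{eq:sandwich} holds as well.

\emph{Step 4: A polynomial instrument.} Let $\tilde X:=w'Z/2$ and $W:=(\sum_{i<n}\tilde X^i/i!)^2$. Since $W$ is a nonnegative function of $Z$, \eqref{eq:sandwich} and the null hypothesis imply
\begin{equation}\label{eq:null}
E_P[W(\Pi-\tau)]\le0.
\end{equation}

We bound the same expectation under $P_0$ from below. In the rest of this step, norms are $L^p(P_0)$ norms. Both $X$ and $\tilde X$ are Rademacher sums whose squared coefficients add to at most $k/4$. Khintchine's inequality gives
\[
\max(\|X^n\|_4,\|\tilde X^n\|_4)/n!\le(nk)^{n/2}/n!\le(e^2k/n)^{n/2}\le e^{-n}.
\]
Also, $\|e^{2|\tilde X|}\|_4\le2e^{2k}$ and $\|e^{w'Z}\|_2\le e^k$. From $|W-e^{w'Z}|\le2e^{2|\tilde X|}\tilde X^n/n!$, we obtain $\|W-e^{w'Z}\|_2\le4e^{2k-n}$ and $\|W\|_2\le2e^k$. Because $E_{P_0}[e^{w'Z}]\ge1$, \eqref{eq:Rminus} and \eqref{eq:sandwich} yield
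\begin{equation}\label{eq:alt}
E_{P_0}[W(\Pi-\tau)]\ge2\eta-8e^{2k-n}-4e^{k-n}\ge\eta.
\end{equation}

For each label, $W(\Pi-\tau)$ is a polynomial in the signs of degree at most $3n+k+1$. The absolute values of its coefficients sum to at most $C2^kd^{3n}$. There are $O(1/\eta)$ labels, and $1/\eta\le2^k$. The claim now follows from \eqref{eq:null} and \eqref{eq:alt}.
\end{proof}

\section{Proofs of Theoretical Results in Section \ref{sec:fixed}}

In this appendix, constants may depend on $d$.

\begin{proof}[Proof of Theorem \ref{thm:grid}]
(i) Let $K:=\lfloor c_1/\rho\rfloor$ for a small constant $c_1$, and let $\omega:=2\pi dK$. For $n=(n_2,\dots,n_d)\in\{1,\dots,K\}^{d-1}$, set $\delta_1:=t$ and $\delta_j:=n_j/(dK)$. Choose $a$ such that $R\ge0$ has probability $\tau$ when $\rho$ is replaced by zero in the design. Then $|a|\le|t|+1$ and $|P_0(R\ge0\mid Z)-\tau|\le d\rho$.

Let $w$ be a smooth compactly supported function that equals one on $[-2|t|-2,2|t|+2]$. Define $P_n$ by adding
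\[
h_n(e,x,z):=b_n(z)\,w(e)\sin\big(\omega(e-a-\delta'x)\big)
\]
to the conditional Lebesgue density of $(\varepsilon,D)$ given $Z=z$. This function integrates to zero over $x_2$, because $\omega\delta_2=2\pi n_2$. Integrating by parts twice gives, uniformly in $|y|\le2|t|+2$,
\[
\int_{-\infty}^yw(e)\sin(\omega(e-y))\,de=-1/\omega+O(\omega^{-2}).
\]
For small $\rho$, we can therefore choose $b_n$ such that $P_n(R\ge0\mid Z)=\tau$ and $|b_n|\le2d\rho\omega\le Cc_1$. The density under $P_0$ is bounded below on the support of $w$. For small $c_1$, it follows that $P_n\in\Hs$.

Consider the product of Lebesgue measure on $\operatorname{supp}(w)\times[0,1]^d$ and the law of $Z$. In $L^2$ of this finite measure, the $h_n$ have bounded norms. They are pairwise orthogonal, as one sees by integrating over $x_2,\dots,x_d$. For $|g|\le1$, Bessel's inequality gives
\[
\sum_n\big(E_{P_n}[g]-E_{P_0}[g]\big)^2\le C.
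\]
Thus the exact answer to a moment query under $P_0$ is admissible for all but $C/\xi^2$ of the laws $P_n$. The same holds for a best response query: take $g$ to be the player's moment function at her exact response under $P_0$.

For each $n$, answer queries as under $P_0$ whenever this is admissible for $P_n$, and exactly under $P_n$ otherwise. Fix the procedure's random draws. For all but $CQ/\xi^2$ of the $K^{d-1}$ indices $n$, the entire run coincides with the run under $P_0$. Averaging over $n$ and the random draws, and using validity, bounds the rejection probability under $P_0$ by $\alpha+CQ/(\xi^2K^{d-1})$.

(ii) Set $\delta_1=t$. Cover the $\ell_1$-ball of radius $2|t|+2$ for $(\delta_2,\dots,\delta_d)$ by a grid of mesh $c_2\rho$. At each grid point, ask for the intercept player's best response, with offset $\hat a$. Then ask for $\Psi_{P,1}$ at $(\hat a,\delta)$.

Under $P_0$, $\hat a$ is bounded because $\xi\le\tau_0$. Moreover,
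\[
\Psi_{P_0,1}(\hat a,\delta)=\rho\,E\Big[\int_0^1(2x-1)\,1\Big\{\varepsilon\le\hat a+tx+\sum_{j\ge2}\delta_jD_j\Big\}\,dx\Big].
\]
The inner integral is zero or has the sign of $t$. Its absolute value is at least $2/9$ when $(\varepsilon-\hat a-\sum_{j\ge2}\delta_jD_j)/t\in[1/3,2/3]$. This event has probability bounded away from zero. Hence $|\Psi_{P_0,1}(\hat a,\delta)|\ge c_3\rho$ at every grid point. Reject when all answers to the moment queries exceed $c_3\rho/2$ in absolute value. If $\xi<c_3\rho/2$, the procedure always rejects under $P_0$.

Now let $P\in\Hs$, and let $a$ be the intercept offset of its solution. The density of $(\varepsilon,D)$ is bounded, so the moments are Lipschitz. At the grid point nearest to the solution, $|\Psi_{P,j}(a,\delta)|\le Cc_2\rho$ for $j=0,1$. Since the indicator is monotone in the intercept and $|Z_1|=1$,
\[
|\Psi_{P,1}(\hat a,\delta)-\Psi_{P,1}(a,\delta)|\le|\Psi_{P,0}(\hat a,\delta)-\Psi_{P,0}(a,\delta)|\le\xi+Cc_2\rho.
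\]
The answer at this point is at most $2\xi+2Cc_2\rho$ in absolute value. For small $c_2$ and $\xi/\rho$, the procedure never rejects under $P$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

Alon, N., R. Yuster, and U. Zwick (1995): ``Color-Coding,'' \emph{Journal of the ACM}, 42.

Anderson, T. W. and H. Rubin (1949): ``Estimation of the Parameters of a Single Equation in a Complete System of Stochastic Equations,'' \emph{Annals of Mathematical Statistics}, 20.

Andrews, I. and A. Mikusheva (2016): ``Conditional Inference with a Functional Nuisance Parameter,'' \emph{Econometrica}, 84.

Bandeira, A. S., D. Kunisky, and A. S. Wein (2020): ``Computational Hardness of Certifying Bounds on Constrained PCA Problems,'' \emph{Innovations in Theoretical Computer Science}.

Berthet, Q. and P. Rigollet (2013): ``Complexity Theoretic Lower Bounds for Sparse Principal Component Detection,'' \emph{Conference on Learning Theory}.

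Blum, A., M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich (1994): ``Weakly Learning DNF and Characterizing Statistical Query Learning Using Fourier Analysis,'' \emph{Symposium on Theory of Computing}.

Chernozhukov, V. and C. Hansen (2005): ``An IV Model of Quantile Treatment Effects,'' \emph{Econometrica}, 73.

Chernozhukov, V. and C. Hansen (2006): ``Instrumental Quantile Regression Inference for Structural and Treatment Effect Models,'' \emph{Journal of Econometrics}, 132.

Chernozhukov, V. and C. Hansen (2008): ``Instrumental Variable Quantile Regression: A Robust Inference Approach,'' \emph{Journal of Econometrics}, 142.

Chernozhukov, V., C. Hansen, and M. Jansson (2009): ``Finite Sample Inference for Quantile Regression Models,'' \emph{Journal of Econometrics}, 152.

Diakonikolas, I., D. M. Kane, and J. Nelson (2010): ``Bounded Independence Fools Degree-2 Threshold Functions,'' \emph{Foundations of Computer Science}.

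Dufour, J.-M. (1997): ``Some Impossibility Theorems in Econometrics with Applications to Structural and Dynamic Models,'' \emph{Econometrica}, 65.

Dufour, J.-M. and M. Taamouti (2005): ``Projection-Based Statistical Inference in Linear Structural Models with Possibly Weak Instruments,'' \emph{Econometrica}, 73.

Feldman, V., P. Gopalan, S. Khot, and A. K. Ponnuswami (2009): ``On Agnostic Learning of Parities, Monomials, and Halfspaces,'' \emph{SIAM Journal on Computing}, 39.

Gleser, L. J. and J. T. Hwang (1987): ``The Nonexistence of $100(1-\alpha)\%$ Confidence Sets of Finite Expected Diameter in Errors-in-Variables and Related Models,'' \emph{Annals of Statistics}, 15.

Goel, S., A. Gollakota, and A. Klivans (2020): ``Statistical-Query Lower Bounds via Functional Gradients,'' \emph{Advances in Neural Information Processing Systems}.

Gollakota, A., A. R. Klivans, and P. K. Kothari (2023): ``A Moment-Matching Approach to Testable Learning and a New Characterization of Rademacher Complexity,'' \emph{Symposium on Theory of Computing}; arXiv:2211.13312.

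Jun, S. J. (2008): ``Weak Identification Robust Tests in an Instrumental Quantile Model,'' \emph{Journal of Econometrics}, 144.

Kaido, H. and K. W\"uthrich (2021): ``Decentralization Estimators for Instrumental Variable Quantile Regression Models,'' \emph{Quantitative Economics}, 12; arXiv:1812.10925.

Kalai, A. T., A. R. Klivans, Y. Mansour, and R. A. Servedio (2008): ``Agnostically Learning Halfspaces,'' \emph{SIAM Journal on Computing}, 37.

Kearns, M. (1998): ``Efficient Noise-Tolerant Learning from Statistical Queries,'' \emph{Journal of the ACM}, 45.

Klivans, A. and P. Kothari (2014): ``Embedding Hard Learning Problems into Gaussian Space,'' \emph{APPROX/RANDOM}.

Montgomery-Smith, S. J. (1990): ``The Distribution of Rademacher Sums,'' \emph{Proceedings of the American Mathematical Society}, 109.

Rubinfeld, R. and A. Vasilyan (2023): ``Testing Distributional Assumptions of Learning Algorithms,'' \emph{Symposium on Theory of Computing}.

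Schlemper, G. and M. J. Moreira (2026): ``Confidence Sets under Weak Identification: Theory and Practice,'' arXiv:2604.04279.

Stock, J. H. and J. H. Wright (2000): ``GMM with Weak Identification,'' \emph{Econometrica}, 68.

Valiant, G. (2015): ``Finding Correlations in Subquadratic Time, with Applications to Learning Parities and the Closest Pair Problem,'' \emph{Journal of the ACM}, 62.

van der Vaart, A. W. and J. A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}, Springer.

Wang, T., Q. Berthet, and Y. Plan (2016): ``Average-Case Hardness of RIP Certification,'' \emph{Advances in Neural Information Processing Systems}.

Zhu, Y. (2018): ``Learning Non-Smooth Models: Instrumental Variable Quantile Regressions and Related Problems,'' arXiv:1805.06855.

\endgroup

\end{document}
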